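# Constant-Delay Compilation of Inconsistency-Aware Knowledge and Action Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Golog Knowledge and Action Bases (GKABs) evolve a DL-Lite knowledge base under a *filter*, which says how inconsistent updates are repaired. The known translations into standard GKABs spend two steps per action on some filters, but a loop on the filter that chooses a maximal consistent subset. We ask which filters need more than constantly many steps, for translations that are independent of the initial ABox and may use auxiliary names and services. Constantly many steps suffice exactly for the generic filters in NP. Two are then enough, and run-boundedness can be preserved. If the translation must never get stuck, but may use a linear order on individuals, a generic total filter admits constantly many steps exactly when it is in NP and some outcome can be found in polynomial time. Without the order, translations of maximal repairs that never get stuck take 1, 2, or Θ(log n) steps, depending on the TBox. For maximal repairs and any TBox that admits inconsistency, a constant number of steps forces an exponential increase of the run bound.

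## 1 Introduction

Knowledge and Action Bases (KABs) describe a domain by a description logic TBox, and its evolution by actions that change the ABox and obtain new individuals from external services [Bagheri Hariri et al., 2013a]. Their standard semantics rejects every inconsistent update. Calvanese et al. [2013] proposed to repair such updates instead. Calvanese, Montali and Santoso [2015] then added Golog programs, and made the treatment of inconsistency a parameter, called a *filter*. They reduced verification under three filters to verification under the standard one, and Santoso [2016] extended these reductions to further settings.

The three reductions differ in cost. Certain repair and bold evolution take two standard steps per action. Bold repair (*b-repair*), which chooses a maximal consistent subset, takes a loop whose length grows with the data. Is the loop necessary? More generally, which filters can the standard semantics simulate with a constant *delay*, that is, a constant number of steps per action?

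We answer these questions by: *(i)* Proving that the filters with constant delay are exactly the generic filters in NP, and that all of them have delay 2 with run-boundedness preserved. In particular, b-repair needs no loop. *(ii)* Characterizing the generic total filters that have constant delay when the simulation must never get stuck but may compare individuals. The key is that one standard step, with functionality assertions alone, can force the services to carry out any polynomial-time computation on ordered data. *(iii)* Determining the optimal delay of b-repair without an order, for every TBox. For simulations that never get stuck, it is Θ(log n) if the TBox has a functional or asymmetric role, and at most 2 otherwise. *(iv)* Proving a trade-off between delay and run bound, which shows that our constructions cannot have polynomial run bounds.

The closest work outside KABs measures expressiveness by the growth of plans under compilation [Nebel, 2000]. Borgwardt et al. [2022] prove compilability and conditional non-compilability of ontology-based planning into PDDL. Borgwardt et al. [2026] compile an update semantics with a unique outcome. These results concern plan existence under particular semantics. Ours range over all filters and preserve branching behaviour, and our lower bounds for b-repair are unconditional. We know of no earlier lower bound or characterization for the delay of filters. We use several classical tools of descriptive complexity, credited where they appear.

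## 2 Preliminaries

We recall the setting of Calvanese et al. [2015].

### 2.1 DL-Lite$_\mathcal{A}$

Individuals are standard names from $\Delta=\mathbb N$, written in binary. An ABox is a finite set of facts $N(a)$ and $P(a,b)$. A basic role $R$ is $P$ or $P^-$, and a basic concept is $N$ or $\exists R$. A TBox $T$ consists of positive and negative inclusions between basic concepts or between basic roles, and of assertions $(\mathsf{funct}\ R)$. As usual, functional roles are not specialized, and all concepts and roles are assumed satisfiable. We write $\mathrm{voc}(T)$ for the names in $T$.

Queries are ECQs: first-order (FO) combinations of unions of conjunctive queries, the latter evaluated under certain-answer semantics. We use two standard properties [Calvanese et al., 2007; 2009].

**(P1)** An ABox is $T$-inconsistent iff it contains $R(a,b)$ and $R(a,c)$ with $b\ne c$ and $(\mathsf{funct}\ R)\in T$, or it contains one or two facts that match both sides of a negative inclusion entailed by $T$.

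**(P2)** Every ECQ has an FO rewriting that returns its answers on each $T$-consistent ABox, read as a database. If $T$ has only functionality assertions, every domain-independent FO query is an ECQ with the same answers.

A *b-repair* of an ABox is a maximal $T$-consistent subset of it.

### 2.2 Golog-KABs and Filters

A *specification* $\mathcal S=\langle T,\Gamma,\delta\rangle$ consists of a TBox, a finite set of actions, and a program. Its *constants* are the individuals that it mentions. Adding an initial ABox $A_0$ gives the GKAB $\mathcal S[A_0]$.

An action $\alpha(\vec p)$ is a set of effects $Q(\vec x)\rightsquigarrow \mathbf{add}\ F^+,\mathbf{del}\ F^-$, applied in parallel for all answers of $Q$. Parameters and variables range over the constants and the individuals of the current ABox. Added atoms may contain non-nested *service calls* $g(\vec t\,)$. Services are deterministic: a new call may return any individual, and a repeated call returns its earlier value.

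Programs are built from the empty program $\varepsilon$ and invocations $\mathbf{pick}\ Q(\vec p).\alpha(\vec p)$ by choice, sequence, **if** and **while**. A state $\langle A,m,\delta\rangle$ consists of an ABox, the map of the calls issued so far, and the remaining program. A transition, or *step*, executes one invocation. Tests take no step. Transition systems contain only reachable states. A system has *run bound* $b$ if the ABoxes of each run together mention at most $b$ individuals.

**Filters.** An *update* is a triple $u=\langle A,F^+,F^-\rangle$ of ABoxes over $\mathrm{voc}(T)$ with $A$ consistent. A *filter* $f$ for $T$ relates updates to their *outcomes*, which are consistent subsets of $(A\setminus F^-)\cup F^+$. A step under $f$ evaluates the service calls and then moves to any outcome of the resulting update.

Under the standard filter $f_S$, the only possible outcome is $(A\setminus F^-)\cup F^+$, and there is none if this set is inconsistent. GKABs under $f_S$ are called *S-GKABs*. Under $f_B$, the outcomes are the b-repairs of this set.

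A specification may use names outside $\mathrm{voc}(T)$. Facts over them are added and deleted without involving the filter. All filters of Calvanese et al. [2015] treat unconstrained names in this way.

A filter is *generic* if it is invariant under all permutations of $\Delta$ that fix some finite set pointwise. It is *total* if every update has an outcome. A *selector* maps each update to one of its outcomes. The complexity of $f$ is that of deciding, given $u$ and $A'$, whether $A'$ is an outcome of $u$. The filter $f_B$ is generic, total and in P, and greedy insertion of facts is a polynomial-time selector for it.

## 3 Compilations and Their Delay

Let $\mathcal S$ have vocabulary $\Sigma$. The *$\Sigma$-part* of a state is the set of its facts over $\Sigma$. We mark intermediate states by an auxiliary fact $\mathsf{Busy}(0)$, and call a state *stable* if it lacks this fact. An *attempt* is a path of positive length that starts in a stable state and has no stable inner state. A *round* is an attempt that ends in a stable state.

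**Definition 1.** A *compilation* of $\mathcal S$ under $f$ consists of a specification $\mathcal S'$ and an ABox $A_*$ over names outside $\Sigma$. For every $T$-consistent ABox $A_0$ over $\Sigma$, we require that the initial state of the S-GKAB $\mathcal S'[A_0\cup A_*]$ be consistent and stable. We also require a relation between the states of $\mathcal S[A_0]$ under $f$ and the stable states of this S-GKAB that relates the initial states and satisfies, whenever it relates $s$ to $s'$:

1. the ABox of $s$ is the $\Sigma$-part of $s'$;
2. every step from $s$ is matched by a round from $s'$, and every round from $s'$ by a step from $s$, with related end states.

The compilation has *delay* $d(n)$ if, for all $A_0$, every attempt from a state whose $\Sigma$-part mentions at most $n$ individuals has length at most $d(n)$. It is *non-blocking* if every unstable state has a successor. It is *bounded* if there is a polynomial $p$ such that, for all $A_0$, a run bound $b$ for the source gives a run bound $2^{p(b)}$ for the target. An *ordered* compilation may also use the order of $\mathbb N$ in its queries. Compilations are unordered unless we say otherwise. ∎

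As in the known translations, $\mathcal S'$ does not depend on $A_0$. This matters, because $n$ is bounded within any single run-bounded GKAB.

**Verification.** The compilations that we construct leave $\Sigma$ unconstrained, and they reduce verification of the first-order μ-calculus $\mu\mathcal L_A^{\mathrm{EQL}}$. To translate a formula, rewrite its queries by (P2), restrict its quantifiers to the $\Sigma$-part, and recursively replace $\langle-\rangle\Phi$ by
$$\langle-\rangle\,\mu Z.\big((\mathsf{Busy}(0)\wedge\langle-\rangle Z)\vee(\neg\mathsf{Busy}(0)\wedge\Phi)\big).$$
The result evaluates the original formula on the system of stable states and rounds, which is bisimilar to the source. If all rounds have two steps, $\langle-\rangle\langle-\rangle\Phi$ suffices. Up to auxiliary facts, this is the *skip-one* simulation of Calvanese et al. [2015].

Attempts that get stuck are harmless for this translation. They do matter if the target is to be executed. They also matter for the translation of $[-]$ that Calvanese et al. use for b-repair, which requires intermediate states to have successors. We therefore treat both kinds of compilation.

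**The test specification.** All our lower bounds use one specification $\mathcal S_T$. For each $N\in\mathrm{voc}(T)$ it has two further names $N^a$ and $N^d$. Its program forever repeats one parameterless action, with the effects
$$N^a(\vec x)\rightsquigarrow\mathbf{add}\ N(\vec x),\qquad N^d(\vec x)\rightsquigarrow\mathbf{del}\ N(\vec x).$$
For $u=\langle A,F^+,F^-\rangle$, let $A_u$ consist of $A$, the $a$-copy of $F^+$, and the $d$-copy of $F^-$. The first step of $\mathcal S_T[A_u]$ produces exactly the outcomes of $u$.

**Extended specifications.** For upper bounds we use a more convenient target language. An *extended specification* has auxiliary relations of any positive arity, FO queries, and functionality assertions on some binary auxiliary relations. It may declare services to be *constructors*. A step is then rejected if, after it, two distinct constructor calls have the same value or one has value $0$. New constructor calls can always be answered with fresh individuals.

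**Lemma 2.** *A compilation into an extended specification, with only unary facts in $A_*$, yields an ordinary compilation whose TBox has only functionality assertions. The lengths of attempts are preserved, as are the properties of being non-blocking, bounded, and unordered.*

The proof is by reification and is given in Appendix A.

**Blocks.** Fix $\mathcal S$ and a generic filter $f$. Let $C$ consist of $0$, $1$, the constants of $\mathcal S$, and a finite set witnessing genericity. Our target program $\kappa(\delta)$ rewrites the tests of $\delta$ by (P2), evaluating them on the $\Sigma$-part. It replaces each invocation $\mathbf{pick}\ Q(\vec p).\alpha(\vec p)$ by a *block* of the following form.

- The block starts with a *recording step*. This picks $\vec p$ by the rewriting of $Q$, adds $\mathsf{Busy}(0)$, and evaluates the rewritten effects of $\alpha$, issuing the same calls. It writes the facts to be added and deleted into auxiliary copies of the names. Let $u$ be the update so recorded, and let $U$ consist of $C$ and the individuals of $u$.
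- Any intermediate steps leave the $\Sigma$-part, the record and $\mathsf{Busy}(0)$ unchanged, and call no service of $\mathcal S$.
- The block ends with a *commit step*. This replaces the facts over $\mathrm{voc}(T)$ by some FO-defined ABox, and applies the recorded changes to the other names of $\Sigma$. It deletes all auxiliary facts except those of relations declared *persistent*.

**Lemma 3.** *Suppose that blocks commit only outcomes of $u$. Suppose also that, from every stable state and for every legal choice of $\vec p$ and of answers to the calls of $\alpha$, each outcome of $u$ is committed by some execution of the block. Then $\kappa(\delta)$ gives a compilation. The size of $U$ is polynomial in the number of individuals of the $\Sigma$-part. If the source has run bound $b$, the records along any one target run mention only polynomially many individuals in $b$.*

*Proof.* Relate $\langle A,m,\delta\rangle$ to the stable states that have $\Sigma$-part $A$, program $\kappa(\delta)$, and a call map whose restriction to the services of $\mathcal S$ is $m$. A started block cannot be left early, since its remainder ends with an invocation. After the commit step its remainder is $\varepsilon$, as for the invocation it replaces. The hypotheses now give condition 2 of Definition 1.

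The stable states of a target run thus correspond to a source run. The arguments of all recorded calls are constants or individuals of that run. Arities are fixed and services are deterministic, which gives both size bounds. ∎

## 4 Compilation with Constant Delay

**Theorem 4.** *For a filter $f$ for $T$, the following are equivalent:*

*(a) $f$ is generic and in NP.*

*(b) Every specification with TBox $T$ has a compilation under $f$ with constant delay.*

*(c) Every such specification has a bounded compilation under $f$ with delay 2, in which every round has exactly two steps.*

Clearly (c) implies (b). We prove the other two implications in turn.

### 4.1 From Constant Delay to NP

Take a compilation of $\mathcal S_T$ with delay $k$. Then $A'$ is an outcome of $u$ iff some round from $A_u\cup A_*$ produces $A'$. This condition is invariant under permutations that fix $0$ and the individuals mentioned in $\mathcal S'$ and $A_*$. Hence $f$ is generic.

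To decide the condition, guess the round. Each step issues polynomially many calls in the size of the current state, and can be checked in polynomial time by (P1) and (P2). There are at most $k$ steps. Finally, let $M$ be the largest individual in the input, $\mathcal S'$ and $A_*$. Answers above $M$ can be renumbered consecutively from $M+1$, so they have polynomial length. Hence $f$ is in NP.

Renumbering preserves the order, so membership in NP also follows from an ordered compilation with constant delay.

### 4.2 From NP Filters to S-GKABs

The recording step will guess an outcome together with a certificate, and the commit step will check them. There are two obstacles. The guess must refer to individuals that the services return in the same step. Moreover, deterministic services cannot repeat a guess with a different result. Giving each call a fresh timestamp, as in [Bagheri Hariri et al., 2013b], would destroy run-boundedness.

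**Certificates.** Let $D$ consist of $C$ and all individuals that have occurred in the $\Sigma$-part so far. The recording step stores $D$ in a persistent relation. It also records every call $g(\vec t\,)$ of $\alpha$ as a fact $\mathsf{Val}_g(\vec t,g(\vec t\,))$.

Every element of $U$ is in $D$ or is the value of a recorded call with arguments in $D$. So, for a fixed $h$, there is a partial surjection $\nu:D^h\to U$ that is FO-definable after the recording step. A prefix over $\{0,1\}$ selects a service or the identity, and the remaining components supply the arguments.

Fagin's theorem [1974] states that every isomorphism-closed class of finite structures in NP is definable in existential second-order logic. By genericity, whether $A'$ is an outcome of $u$ depends only on the isomorphism type of the structure $(U,u,A')$ with constants $C$. It is therefore expressed by a sentence $\exists\vec X.\psi$ with $\psi$ first-order.

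Every $j$-ary relation on $U$ is the image under $\nu$ of an $hj$-ary relation on $D$. Using prefixes over $\{0,1\}$ again, we can thus code any choice of $A'$ and $\vec X$ by one set $W\subseteq D^K$, for a fixed $K$. Call $W$ a *certificate* if the relations it codes satisfy $\psi$.

We store $W$ as $\{\vec x\mid \mathsf{Coin}(\vec x,1)\}$. The commit step is guarded by the FO condition that $W$ is a certificate, and it commits the ABox coded by $W$. It remains to let the recording step produce every $W\subseteq D^K$.

**Guessing with finitely many calls.** We gradually build a table of all subsets of $D^K$, and use its incompleteness as a source of new calls. The table consists of persistent relations $\mathsf{Row}$ and $\mathsf{Mem}$. A row $s$ represents $W_s=\{\vec x\mid\mathsf{Mem}(s,\vec x)\}$. Initially the only row is $0$, and it represents $\emptyset$.

A *gap* is a pair $(s,\vec y)$, with $s$ a row and $\vec y\in D^K$, such that no row represents $W_s\cup\{\vec y\}$. This is an FO condition. The recording step is a choice between two invocations, both of which also do the recording described above.

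1. Pick a gap $(s,\vec y)$. Using a constructor $\mathit{row}$, add a row $\mathit{row}(s,\vec y)$ that represents $W_s\cup\{\vec y\}$. Using an ordinary service $\mathit{coin}$, add $\mathsf{Coin}(\vec x,\mathit{coin}(s,\vec y,\vec x))$ for all $\vec x\in D^K$.
2. If there is no gap, pick a row $s$ and add $\mathsf{Coin}(\vec x,1)$ for all $\vec x\in W_s$.

A pair used in case 1 is never a gap again. So the calls to $\mathit{row}$ and $\mathit{coin}$ are new, the added row differs from all earlier rows, and the coins can describe any $W$. In case 2, the represented sets include $\emptyset$ and are closed under adding a tuple. Hence every $W\subseteq D^K$ has a row.

In both cases the choice of $W$ is independent of the answers to the calls of $\alpha$. Lemma 3 therefore gives a compilation in which every round has two steps.

**Boundedness.** If the source has run bound $b$, then $|D|\le b+|C|$ throughout any run. Distinct rows represent distinct sets, so case 1 occurs at most $2^{(b+|C|)^K}$ times. Each occurrence issues polynomially many auxiliary calls, and case 2 issues none. With Lemmas 2 and 3, this proves Theorem 4. ∎

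**Corollary 5.** *For every TBox, $f_B$ has bounded compilations with delay 2. For $T=\{\exists P\sqsubseteq\neg\exists P^-\}$, the filter that chooses a consistent subset of maximum cardinality has constant-delay compilations iff* NP = coNP.

*Proof.* The first claim holds because $f_B$ is generic and in P. The second filter is generic and in coNP, so it is in NP if NP = coNP.

Conversely, view an ABox as a digraph. Its consistent subsets are the subsets of directed cuts. Deciding whether there is a directed cut with at least $k$ arcs is NP-complete: take Max-Cut [Garey et al., 1976] and replace each edge by two opposite arcs. If the filter is in NP, a certified maximum cut with fewer than $k$ arcs witnesses a negative answer. Hence NP = coNP. ∎

**Remark.** The b-repair loop of Calvanese et al. [2015] deletes conflicting facts one conflict at a time. Contrary to a lemma in their appendix, its result need not be maximal. For $T=\{N_1\sqsubseteq\neg N_2,\ N_2\sqsubseteq\neg N_3\}$ and the ABox $\{N_1(a),N_2(a),N_3(a)\}$, it can delete $N_1(a)$ and then $N_2(a)$, although $\{N_1(a),N_3(a)\}$ is consistent. A loop that inserts facts greedily avoids the problem. Corollary 5 gives an independent proof of their reduction from b-repair to the standard semantics.

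## 5 Compilation without Blocking

The construction above gets stuck whenever the guess is wrong. We now determine what can be done without getting stuck.

**Theorem 6.** *Let $f$ be a generic total filter for $T$. Every specification with TBox $T$ has an ordered non-blocking compilation under $f$ with constant delay iff $f$ is in NP and has a polynomial-time selector. In that case the compilations can be chosen bounded and with delay 4.*

**Theorem 7.** *Let $f$ be a generic total filter for $T$ in the polynomial hierarchy. Every specification with TBox $T$ has an unordered, bounded, non-blocking compilation under $f$ with delay $O(\log n)$.*

The next two subsections prove Theorem 6, and the third proves Theorem 7.

### 5.1 From Non-Blocking Compilations to Selectors

Fix a state of an S-GKAB and an action with parameters that its program allows. Let $V$ be a finite set that contains $0$, the constants, and all individuals of the state. Apply the deletions and additions, replace old calls by their values, and leave new calls as terms. Let $X$ be the resulting set of atoms. An *answer* $\theta$ maps the new calls to individuals. It is *admissible* if $X\theta$ is consistent.

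Let $\sim$ be the least equivalence on terms such that $R(s,t),R(s',t')\in X$ and $s\sim s'$ imply $t\sim t'$, for every functional $R$. This is the chase with functional dependencies [Abiteboul et al., 1995], and it takes polynomial time. If no class contains two individuals, we define the *free answer* $\theta^*$. It maps a call to the individual in its class, if there is one. To the other classes it assigns distinct individuals outside $V$.

**Lemma 8.** *If $\theta$ is admissible, then $\theta^*$ is defined and admissible, and $\theta=h\circ\theta^*$ for a map $h$ that fixes $V$ pointwise.*

*Proof.* Since $X\theta$ satisfies the functionality assertions, $\theta$ identifies all $\sim$-equivalent terms. So $\theta^*$ is defined. It identifies exactly the equivalent terms, which gives $h$ and shows that $X\theta^*$ satisfies the functionality assertions. A match of a negative inclusion in $X\theta^*$ would be mapped by $h$ to a match in $X\theta$. Now apply (P1). ∎

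Suppose that $\mathcal S_T$ has an ordered non-blocking compilation with delay $k$. By Section 4.1, $f$ is in NP. To select an outcome of $u$, start from $A_u\cup A_*$. In each state, try the polynomially many allowed actions and parameters until one has an admissible free answer, and take that step.

Some step exists in the initial state because $f$ is total, and in each unstable state because the compilation is non-blocking. By Lemma 8 the search succeeds. Within $k$ steps we reach a stable state, which contains an outcome of $u$. This takes polynomial time.

### 5.2 From Selectors to S-GKABs

We modify the block of Section 4.2. The commit step becomes unguarded. It commits the ABox coded by $W$ if $W$ is a certificate, and a *default outcome* of $u$ otherwise. The hypotheses of Lemma 3 still hold. We compute the default outcome in two intermediate steps that never get stuck.

**Choosing a key.** We keep a second persistent table, whose rows we call *keys*. Each key stores one pair $(U,u)$. The first intermediate step picks the key that stores the current pair, if there is one. Otherwise it creates such a key by the constructor call $\mathit{key}(w)$, where $w$ is the most recently created key, initially $0$. This call is new. Let $v$ be the key so obtained. Every call in the next step has $v$ as an argument.

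**The computation.** The selector yields a polynomial-time function on the ordered structure $(U,<,u)$ with constants $C$. Rename the elements of $U\setminus C$ in order by the first integers above $\max C$, apply the selector, and rename back. By genericity the result is an outcome of $u$.

Take a deterministic one-tape machine for this function that leaves one output bit for each potential fact. We describe its computation as in the proof that fixed-point logic captures P on ordered structures [Immerman, 1999]. Times $\tau$ and cells $\pi$ are tuples in $U^L$, for a fixed large $L$, ordered lexicographically. The initial configuration and the output cell of each potential fact are FO-definable.

We close the tape into a cycle and let the halting configuration repeat, with the head outside the output cells. Cell contents, including head and state, come from a finite alphabet $\Lambda$. They evolve by a local rule $\rho:\Lambda^3\to\Lambda$. A triple $\gamma=(\tau,\pi,a)$ is *true* if cell $\pi$ holds $a$ at time $\tau$.

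**The evaluation step.** For each triple $\gamma$ we issue two calls $\ell_\gamma$ and $r_\gamma$, and we represent its truth by their equality. This representation comes from the P-completeness proof for unification by Dwork et al. [1984]. Here we must also ensure that the services can answer, and that every admissible answer gives the same output. All roles below are functional and not persistent. The step adds the following facts.

1. For each true $\gamma$ of time $0$: the facts $R_0(\ell_\gamma,\ell_\gamma)$ and $R_0(\ell_\gamma,r_\gamma)$.
2. For each non-final time $\tau$, cell $\pi$ and $\vec a\in\Lambda^3$, put $\gamma=(\tau+1,\pi,\rho(\vec a))$ and $\gamma_i=(\tau,\pi+i-2,a_i)$. Let $z_0=\ell_\gamma$ and $z_3=r_\gamma$, and let $z_1,z_2$ be calls used only for this $(\tau,\pi,\vec a)$. For $i=1,2,3$, add
$$R_{\vec a,i}(\ell_{\gamma_i},z_{i-1})\quad\text{and}\quad R_{\vec a,i}(r_{\gamma_i},z_i).$$
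3. For each output cell $\pi$, issue a call $o_\pi$ and store its value together with $\pi$. For $a\in\{0,1\}$ and $\gamma=(\tau_{\max},\pi,a)$, add $O_a(\ell_\gamma,a)$ and $O_a(r_\gamma,o_\pi)$.

This uses finitely many roles, services and FO-guarded effects. The arguments of the calls are $v$ and the components of $\tau$ and $\pi$.

**Lemma 9.** *If all these calls are new, the step has an admissible answer. Every admissible answer assigns to each $o_\pi$ the bit that the machine leaves in cell $\pi$.*

*Proof.* Take an admissible answer. We show by induction on time that $\ell_\gamma=r_\gamma$ for every true $\gamma$. At time $0$ this follows from item 1. A later true $\gamma$ has an instance of item 2 with $\gamma_1,\gamma_2,\gamma_3$ all true. Functionality then gives $z_0=z_1=z_2=z_3$. Finally, item 3 applied to the true triple of an output cell gives $o_\pi=a$.

For existence, form a graph on the calls other than the $o_\pi$. Join $\ell_\gamma$ to $r_\gamma$ for each true $\gamma$ of time $0$. In each instance of item 2, join $z_{i-1}$ to $z_i$ iff $\gamma_i$ is true. Give each connected component its own fresh value, and give each $o_\pi$ the correct bit.

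For a triple $\gamma$ of positive time, the potential edges form internally disjoint paths from $\ell_\gamma$ to $r_\gamma$, one for each $\vec a$ that produces its symbol. Paths for different triples share no vertex. Hence the only equalities among the calls $\ell_\gamma$ and $r_\gamma$ are $\ell_\gamma=r_\gamma$ for true $\gamma$.

Each of these calls is the first argument of at most one atom of $R_{\vec a,i}$, and of at most one atom of $O_a$. So two such atoms get the same first argument only when they come from $\ell_\gamma$ and $r_\gamma$ with $\gamma$ true. Their second arguments are then equal by construction. The two $R_0$-atoms of a true triple also have equal second arguments. Thus all roles are functional. ∎

If $v$ is a new key, all calls are new and Lemma 9 applies. If $v$ is old, the step repeats exactly the calls and facts of the round that created $v$. These facts were consistent then, and they give the same correct output now.

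The commit step reads the default outcome from the values $o_\pi$. The block has four steps and never gets stuck. By Lemma 3, a run with source bound $b$ sees at most $2^{\mathrm{poly}(b)}$ pairs $(U,u)$. Each key causes polynomially many calls, so the compilation is bounded. This proves Theorem 6. ∎

### 5.3 Logarithmic Delay without an Order

Isomorphism-closed classes in the polynomial hierarchy are definable in second-order logic [Stockmeyer, 1976]. So some second-order sentence over $(U,u,A')$ says that $A'$ is an outcome of $u$. Let $K\ge2$ bound the arities in it. We create individuals for all subsets of $U^K$, a familiar use of value invention [Abiteboul et al., 1995], by repeated doubling.

We use constructors $\mathit{leaf}$ and $\mathit{join}$. The constant $0$ denotes $\emptyset$, the value of $\mathit{leaf}(\vec x)$ denotes $\{\vec x\}$, and the value of $\mathit{join}(v,w)$ denotes the union of the sets denoted by $v$ and $w$. Each such value comes from a unique term. Its denotation is therefore well defined, and we keep it in a persistent membership relation.

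After the recording step, one step sets a unary relation $\mathsf{Cur}$ to $\{0\}\cup\{\mathit{leaf}(\vec x)\mid\vec x\in U^K\}$. While no member of $\mathsf{Cur}$ denotes $U^K$, a further step replaces $\mathsf{Cur}$ by $\{\mathit{join}(v,w)\mid v,w\in\mathsf{Cur}\}$. After $j$ iterations, the sets denoted are exactly the subsets of size at most $2^j$. The loop thus ends after $\lceil K\log_2|U|\rceil=O(\log n)$ iterations, with every subset denoted.

Quantifiers over relations on $U$ can now be replaced by FO quantifiers over $\mathsf{Cur}$, padding shorter tuples with $0$. The commit step picks one member of $\mathsf{Cur}$ for each name in $\mathrm{voc}(T)$, subject to the FO condition that together they denote an outcome. Every outcome can be picked, and one exists by totality. By Lemma 3 this is a compilation, and it is non-blocking.

Along a run with source bound $b$, there are $M=\mathrm{poly}(b)$ possible leaves. All terms have depth at most $\lceil\log_2M\rceil$, so there are $2^{O(M\log M)}$ of them. This proves Theorem 7. ∎

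## 6 The Cost of B-Repair

We say that $T$ has *symmetric conflicts* if it contains a functionality assertion or entails $P\sqsubseteq\neg P^-$ for some role name $P$.

**Theorem 10.** *The optimal delay of unordered compilations under $f_B$, in the worst case over specifications with TBox $T$, is as follows.*

| TBox $T$ | Blocking allowed | Non-blocking |
|---|---|---|
| only positive inclusions | 1 | 1 |
| some negative inclusion, no symmetric conflicts | 2 | 2 |
| symmetric conflicts | 2 | $\Theta(\log n)$ |

*All upper bounds are attained by bounded compilations. All lower bounds hold for $\mathcal S_T$, without assuming boundedness.*

By Theorem 6, the logarithm disappears when an order is available.

### 6.1 Upper Bounds

In the first row $f_B=f_S$, so a specification is its own compilation. Corollary 5 gives the rest of the first column, and Theorem 7 gives the logarithmic bound.

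Now suppose that $T$ has no symmetric conflicts. Then any set of facts over a single name is consistent. Indeed, by (P1) it could only violate an entailed inclusion of one of two kinds. The first kind is $N\sqsubseteq\neg N$, $\exists R\sqsubseteq\neg\exists R$ or $R\sqsubseteq\neg R$, which satisfiability excludes. The second is $\exists R\sqsubseteq\neg\exists R^-$ or $R\sqsubseteq\neg R^-$, and each of these entails some $P\sqsubseteq\neg P^-$.

Go through the names in a fixed order. Keep a fact of $(A\setminus F^-)\cup F^+$ iff it conflicts with no fact kept for an earlier name. By (P1), the result is FO-definable and consistent. It is maximal because every discarded fact conflicts with a kept one. Using it as the default outcome in Section 5.2 removes both intermediate steps, and gives delay 2.

### 6.2 Lower Bounds

Suppose that $T$ has a negative inclusion or a functionality assertion. Instantiating it gives two facts, on at most three individuals, that are consistent separately but not together. Let $F_n$ consist of $n$ copies of this pair on disjoint sets of individuals, avoiding $0$ and the individuals mentioned by the compilation. By (P1), the b-repairs of $F_n$ are the $2^n$ sets that contain exactly one fact from each copy. We start $\mathcal S_T$ on the update $\langle\emptyset,F_n,\emptyset\rangle$.

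**One step is not enough.** Fix an action with parameters in the initial target state, and suppose that some answer $\theta$ leads to a stable state. By Lemma 8, $\theta^*$ is admissible and $X\theta=h(X\theta^*)$. Since $h$ fixes $0$, the state reached by $\theta^*$ is stable too.

Its $\Sigma$-part is therefore a successor ABox of the source, and mentions only individuals of $V$. As $h$ fixes $V$, the answers $\theta$ and $\theta^*$ give the same $\Sigma$-part. Thus each choice of action and parameters produces at most one b-repair in a one-step round. There are polynomially many such choices but $2^n$ b-repairs, so delay 1 is impossible.

**Symmetric conflicts need logarithmic delay.** Choose the $i$-th copy to be $\{R(a_i,b_i),R(a_i,c_i)\}$ for a functional $R$, or $\{P(b_i,c_i),P(c_i,b_i)\}$ for an asymmetric $P$. Swapping $b_i$ with $c_i$ preserves $F_n$, but preserves none of its b-repairs. We show that some swap survives every short sequence of free answers. We count with supports, in the manner of Blass et al. [1999].

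Take a non-blocking compilation with delay $d$. Let $r\ge2$ bound the number of parameters of its actions and the arity of its services. As in Section 5.1, there is a round $s_0,\dots,s_t$ from the initial state that uses only free answers, and $t\le d(3n)$.

Let $V_0$ consist of $0$, the constants and the initial individuals. Let $V_j$ also contain the values returned in the first $j$ steps. In step $j+1$ we take $V=V_j$.

Assign a *support* to each individual. The support of $b_i$ and of $c_i$ is $\{i\}$, and the other members of $V_0$ have empty support. For a fresh value, choose one call that returned it and take the union of the supports of its arguments. Supports in $V_j$ have size at most $r^j$. Let $I_j$ be the union of the supports of all parameters picked in the first $j$ steps. Then
$$|I_j|\le r+r^2+\dots+r^j<r^{j+1}.$$

*Claim.* For each $i\notin I_j$, the swap of $b_i$ and $c_i$ on $V_0$ extends to a permutation $g$ of $V_j$ with two properties. It preserves the ABox and the call map of $s_j$, and it fixes every individual whose support omits $i$.

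This is clear for $j=0$. Let $i\notin I_{j+1}$, and take $g$ for $j$. It fixes the constants and the parameters of step $j+1$. Queries are unordered, so $g$ maps their answers to answers. Letting $g$ act on the arguments of calls, we see that it permutes the new calls and preserves $X$. It therefore preserves $\sim$.

Extend $g$ by sending the fresh value of a class to the fresh value of its image. Then $g$ commutes with $\theta^*$, so it preserves the new ABox and call map. A fresh value whose support omits $i$ is the value of a call fixed by $g$, and so is itself fixed. This proves the claim.

If $r^{t+1}\le n$, some $i\le n$ lies outside $I_t$. The b-repair in $s_t$ is then invariant under the $i$-th swap, which is impossible. Hence $d(3n)>\log_r n-1$. This completes the proof of Theorem 10. ∎

### 6.3 Delay versus Run Bound

Our compilations may increase the run bound exponentially. The next theorem shows that fast compilations must do so.

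**Theorem 11.** *Consider any compilation of $\mathcal S_T$ under $f_B$ with delay $d$, ordered or not, and blocking or not. There is a constant $c>0$ with the following property. Let $F$ be an ABox over $\mathrm{voc}(T)$ with $n$ individuals and $q$ b-repairs. If the target, started on the update $\langle\emptyset,F,\emptyset\rangle$, has run bound $N\ge2$, then*
$$d(n)\cdot\log N\ \ge\ c\cdot\log q.$$

*Proof.* The source adds all of $F$ at every step. So every source state has all $q$ b-repairs as successors. By induction on rounds, every stable target state is related to a source state. Hence its rounds reach at least $q$ different ABoxes.

Along any target run, the arguments of calls come from at most $N$ individuals and the constants. The sizes of the call maps are therefore bounded. Choose a stable state whose call map has maximum size. No round from this state issues a new call.

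The ABox reached by such a round is then determined by its sequence of actions and parameters. Each step offers at most $N^e$ choices, for a constant $e$. Thus $q\le(N^e+1)^{d(n)}$. ∎

The source has run bound $n$ here. If $T$ has a negative inclusion or a functionality assertion, the ABoxes $F_n$ show that constant delay forces $N\ge2^{\Omega(n)}$. Logarithmic delay forces $N\ge2^{\Omega(n/\log n)}$.

For $T=\{P\sqsubseteq\neg P'\}$, the set of all facts on $n$ individuals has $2^{n^2}$ b-repairs. A polynomial run bound then forces delay $\Omega(n^2/\log n)$. Under that requirement, a loop that inserts one fact per step is optimal for this TBox up to a logarithmic factor.

## 7 Conclusion

We have characterized the filters that S-GKABs simulate with constant delay, and determined the delay of b-repair for every TBox. The general results are summarized below. In the last two rows, filters are assumed generic and total.

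| Compilation | Filters |
|---|---|
| constant delay (2 suffices) | exactly the generic filters in NP |
| non-blocking, ordered, constant delay (4 suffices) | exactly those in NP with a polynomial-time selector |
| non-blocking, unordered, delay $O(\log n)$ | at least those in the polynomial hierarchy |

All three constructions preserve run-boundedness. The decidability of verification for run-bounded S-GKABs [Calvanese et al., 2015] therefore carries over to all these filters. For non-blocking unordered compilations with constant delay, we have settled the case of b-repair. A characterization for arbitrary filters remains open.

## References

- S. Abiteboul, R. Hull, V. Vianu. *Foundations of Databases*. Addison-Wesley, 1995.
- B. Bagheri Hariri, D. Calvanese, M. Montali, G. De Giacomo, R. De Masellis, P. Felli. Description logic Knowledge and Action Bases. *JAIR* 46, 2013a.
- B. Bagheri Hariri, D. Calvanese, G. De Giacomo, A. Deutsch, M. Montali. Verification of relational data-centric dynamic systems with external services. *PODS*, 2013b.
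- A. Blass, Y. Gurevich, S. Shelah. Choiceless polynomial time. *Ann. Pure Appl. Logic* 100, 1999.
- S. Borgwardt, J. Hoffmann, A. Kovtunova, M. Krötzsch, B. Nebel, M. Steinmetz. Expressivity of planning with Horn description logic ontologies. *AAAI*, 2022. arXiv:2203.09361.
- S. Borgwardt, D. Nhu, G. Röger. Planning with Horn inclusions under coherence update semantics in DL-Lite (extended version). arXiv:2612.17000, 2026.
- D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, R. Rosati. EQL-Lite: Effective first-order query processing in description logics. *IJCAI*, 2007.
- D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, A. Poggi, M. Rodriguez-Muro, R. Rosati. Ontologies and databases: The DL-Lite approach. *Reasoning Web*, 2009.
- D. Calvanese, E. Kharlamov, M. Montali, A. Santoso, D. Zheleznyakov. Verification of inconsistency-aware Knowledge and Action Bases. *IJCAI*, 2013. arXiv:1304.6442.
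- D. Calvanese, M. Montali, A. Santoso. Verification of generalized inconsistency-aware Knowledge and Action Bases (extended version). arXiv:1504.08108, 2015.
- C. Dwork, P. Kanellakis, J. Mitchell. On the sequential nature of unification. *J. Logic Programming* 1, 1984.
- R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. *Complexity of Computation*, SIAM–AMS Proc. 7, 1974.
- M. Garey, D. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.* 1, 1976.
- N. Immerman. *Descriptive Complexity*. Springer, 1999.
- B. Nebel. On the compilability and expressive power of propositional planning formalisms. *JAIR* 12, 2000.
- A. Santoso. *Verification of Data-aware Business Processes in the Presence of Ontologies*. PhD thesis, 2016. arXiv:1612.05456.
- L. Stockmeyer. The polynomial-time hierarchy. *Theor. Comput. Sci.* 3, 1976.

## Appendix A: From Extended Specifications to S-GKABs

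This appendix proves Lemma 2.

**Constructors.** Give each constructor $c$ its own constant $k_c\neq0$. Introduce functional roles $\mathsf{Arg}_0,\mathsf{Arg}_1,\dots$, whose facts are never deleted, and put $\mathsf{Arg}_0(0,0)$ into $A_*$. Every effect that issues $c(\vec z)$ also adds $\mathsf{Arg}_0(c(\vec z),k_c)$ and all facts $\mathsf{Arg}_i(c(\vec z),z_i)$. These roles are functional iff distinct constructor calls have distinct nonzero values.

**Higher arities.** Represent a relation $Y$ of arity $k>2$ by a concept $Y^\circ$ and functional roles $Y_1,\dots,Y_k$. Facts over these roles are never deleted.

- A query atom $Y(\vec t\,)$ becomes $\exists w.\,Y^\circ(w)\wedge\bigwedge_iY_i(w,t_i)$.
- Deleting $Y(\vec t\,)$ becomes deleting $Y^\circ(w)$ for all $w$ with $\bigwedge_iY_i(w,t_i)$.
- Each occurrence of an added atom $Y(\vec t\,)$ gets its own service $\mathit{id}$. Let $\vec z$ list the parameters and free variables of the effect. The atom is replaced by $Y^\circ(\mathit{id}(\vec z))$ and the facts $Y_i(\mathit{id}(\vec z),t_i)$.

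Put all constants into a concept that is never changed. Restrict the original variables to the original constants and the individuals of the represented database. By (P2), all queries are now ECQs.

**Correctness.** Decode a state by reading off the represented relations and forgetting the calls to the services $\mathit{id}$. Functionality ensures that an identifier represents only one tuple. Hence every step decodes to a step of the extended specification.

Conversely, every step from a decoded state can be lifted. Answer new calls $\mathit{id}(\vec z)$ with distinct fresh individuals. An old call $\mathit{id}(\vec z)$ only repeats its earlier role facts, because $\vec z$ determines the values of $\vec t$ under deterministic services. So no functionality assertion is violated.

Decoding is therefore a step-for-step bisimulation that preserves the $\Sigma$-part and $\mathsf{Busy}(0)$. It preserves attempts, their lengths, and the non-blocking property, and the translation introduces no order comparisons. Along a run, the number of calls $\mathit{id}(\vec z)$ is polynomial in the number of individuals of the decoded run. So boundedness is preserved as well. ∎
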